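# Nonparametric inference from the shuffled $M/G/1$ workload

Claude

*Autonomous unpublished manuscript*

The workload of a stable $M/G/1$ queue is recorded exactly at times $1,\dots,n$, and the order of the records is then lost. We ask how accurately the service-time distribution function can be estimated at a point. Suppose that it is Hölder of order $\beta\ge1$ near the point and has a bounded density of exact order $x^{-\alpha-1}$ at infinity, where $\alpha>1$. We show that the minimax rate is $\min\{n^{-\beta/(2\beta+1)},\,n^{-(\alpha+1)/(4\alpha)}\}$. Heavy tails therefore help: for $\beta=1$, the cube-root rate can be beaten precisely when $\alpha<3$. The rate is attained without knowledge of $\alpha$ or of the arrival rate, which can itself be estimated at rate $n^{-1/2}$.

*Keywords:* cut times; decompounding; heavy tails; $M/G/1$ queue; minimax rate; unordered sample; workload

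## 1. Introduction

The model in this paper is an initially empty single-server queue. Customers arrive at the points $T_j$ of a Poisson process of rate $\lambda$ and bring independent service times $S_j$ with distribution function $F$. The traffic intensity $\rho=\lambda\mathrm E S_1$ is less than one. We write $\bar F=1-F$, $X(t)=\sum_{T_j\le t}S_j$ and $X_i=X(i)-X(i-1)$. The workload is

$$V_t=\sup_{0\le s\le t}\{X(t)-X(s)-(t-s)\}.\tag{1}$$

Its stationary law is given by the Pollaczek–Khintchine formula

$$G=(1-\rho)\sum_{k\ge0}\rho^kF_e^{\star k},$$

where $\rho F_e$ has density $\lambda\bar F$. Distribution functions and their measures are denoted by the same letter.

Hansen and Pitts (2006) observe $V_1,\dots,V_n$, form the empirical distribution function $G_n$, and invert this formula. With $\hat\rho_n=1-G_n(0)$ and $G_n^o=G_n-G_n(0)$, their estimator of $F_e$ is given by

$$\hat\rho_nF_{n,e}=\sum_{k\ge1}(-1)^{k+1}\big(G_n^o/G_n(0)\big)^{\star k}.\tag{2}$$

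They prove a functional central limit theorem for $F_{n,e}$ when $\mathrm ES_1^2<\infty$. For $F$ itself they suggest kernel and Grenander estimators, and leave the asymptotics open.

All of these estimators depend on the data only through $G_n$, so they are unchanged if the observations are shuffled. This prompts the question studied here: *how much does $G_n$ know about $F$?* The answer limits every method of this kind. It also applies to any monitoring system that stores workload readings without time stamps.

One might expect the rate $n^{-\beta/(2\beta+1)}$ of density estimation, because $\bar F$ is proportional to the density of $F_e$. This is correct only when the tail is light enough. Over the classes defined in Section 2.1, with smoothness $\beta$ and tail index $\alpha$, the minimax rate for $F(x_0)$ is

$$r_n=\min\big\{n^{-\beta/(2\beta+1)},\ n^{-(\alpha+1)/(4\alpha)}\big\}.\tag{3}$$

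The second term is the smaller one when $\alpha<(2\beta+1)/(2\beta-1)$.

The second term arises as follows. The largest service time is of order $m=n^{1/\alpha}$. While it is being worked off, the workload passes through levels that are visited at no other time. From the spacings of the sample at these levels we can read off the exact input in a number of sampling intervals of order $m$. These inputs estimate the *bias* of a kernel estimator of bandwidth $h$ with error $(h/m)^{1/2}$. The stochastic error of the kernel estimator is $(nh)^{-1/2}$, and the two errors balance at $(nm)^{-1/4}$.

To show that nothing better is possible, we must control a likelihood that is a sum over all orderings of the sample. We do this by exchanging the futures of two customers in different regeneration cycles. The exchange alters two service times but leaves $G_n$ unchanged, and it cancels most of the score.

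The closest later work uses other observation schemes. For the time-ordered sample, Jacobovic and Kobzantsev (2026) obtain an $L^1$ risk of order $n^{-1/2}\log n$ under smoothness and second-moment conditions. Their estimator is built from the increments $V_{i+1}-V_i$, which are not available here. For Poisson sampling, Ravner (2023) gives upper bounds for an estimator that is symmetric in the data apart from end terms, assuming a known arrival rate and a finite third moment. We know of no earlier lower bound for estimators based on $G_n$.

Several of our tools are borrowed. The convolution logarithm, and its control by exponential weights, come from Buchmann and Grübel (2003). Splitting a transient walk at cut times is a standard device; see Sznitman and Zerner (1999). Our exchange is a relative of the block switches of Diaconis and Freedman (1980), and we combine it with the projection of Hoeffding (1948). Bai and Hsing (2005) study the related problem of independent pairs whose matching has been lost.

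Section 2 describes the structure of the sample. Section 3 treats the arrival rate, and Section 4 states the upper and lower bounds for $F$. Two examples follow in Section 5. All proofs are in Section 6, and Section 7 discusses the scope of the results.

## 2. Preliminaries

### 2.1. Classes of queues

Fix $x_0>0$ and put

$$\eta=x_0/4,\qquad J_0=[3\eta,5\eta],\qquad J=[2\eta,6\eta],\qquad b=2x_0.$$

Fix also $L>1$, $\beta\ge1$ and $\alpha>1$. We use three nested classes of pairs $(\lambda,F)$.

- The class $\mathcal Q$ consists of the pairs for which $1/L\le\lambda\le L$, $\rho\le1-1/L$, and $F$ has a density $f\le L$.
- In $\mathcal Q_\beta\subset\mathcal Q$, the derivative of $F$ of order $\lceil\beta\rceil-1$ exists on $J$ and is Hölder there, with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$. Thus $\mathcal Q_1=\mathcal Q$.
- In $\mathcal Q_{\alpha,\beta}\subset\mathcal Q_\beta$, we also have $1/L\le x^{\alpha+1}f(x)\le L$ for $x\ge L$.

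An asymptotic statement holds *uniformly* over a class if it holds along every sequence of queues from that class. The letters $C$ and $c$ denote positive constants that do not depend on $n$ or on the member of the class. The $L^2$ norm for Lebesgue measure is $\|\cdot\|$. Estimators are set to zero where their formulas are undefined. Finally,

$$a_n=n^{1/\alpha},\qquad M_n=\max_{1\le i\le n}V_i .$$

### 2.2. Regenerative structure

We use the following standard facts (Asmussen 2003). The variable $\sup_t(X(t)-t)$ has law $G$, and each $V_t$ is stochastically smaller than $G$. On $(0,\infty)$, $G$ has a density bounded by $\lambda$.

Let $0=N_0<N_1<\cdots$ be the integers at which the workload is zero. The pieces $c_k$ of the input on $(N_{k-1},N_k]$, shifted to start at time zero, are called *cycles*. They are independent and identically distributed (i.i.d.), and $\mathrm EN_1=1/(1-\rho)$.

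Consider a functional of $V_i$ and the input in $(i,i+1]$. The *cycle formula* states that its sum over $0\le i<N_1$ has expectation $1/(1-\rho)$ times its mean in the stationary queue.

The number of complete cycles at time $n$ is $\kappa_n=nG_n(0)$. By Markov's inequality,

$$\mathrm P(\kappa_n<k)=\mathrm P(N_k>n)\le Lk/n.\tag{4}$$

**Lemma 1.** *Let $(\lambda,F)\in\mathcal Q$ and let $1/\delta$ be a positive integer. Start the workload in state $x$ at a time $t_0\in\delta\mathbb Z$, and let $N$ be the first integer greater than $t_0$ with $V_N=0$. Then, for $\varphi\ge0$,*

$$\mathrm E\sum_{t\in\delta\mathbb Z,\ t_0<t\le N}\varphi(V_t)\le\int\varphi(x+y)\,U(\mathrm dy)+C\int\varphi\,\mathrm dG,$$

*where $U$ is a measure with $U(I)\le C(1+|I|)$ for all intervals $I$. The constant depends only on $L$ and $\delta$.*

Let $S^{(1)}\ge S^{(2)}$ be the two largest service times arriving in $(0,n]$. Let $V'$ be the workload when the customer bringing $S^{(1)}$ is removed. The next lemma is a uniform form of the single-big-jump principle; compare Asmussen (1998).

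**Lemma 2.** *Uniformly over the queues in $\mathcal Q$ that satisfy $\bar F(x)\le Cx^{-\alpha}$,*

$$M_n\le S^{(1)}+o_{\mathrm P}(a_n)=O_{\mathrm P}(a_n),\qquad \max_{i\le n}V_i'\le S^{(2)}+o_{\mathrm P}(a_n).$$

### 2.3. Gaps and clusters

**Lemma 3.** *Let $F$ be continuous. Almost surely, for all integers $i<j$ with $V_i,V_j>0$, the difference $V_i-V_j$ is an integer only if nobody arrives in $(i,j]$. In that case it equals $j-i$.*

In particular, the positive sample values are distinct. Two neighbouring positive sample values at distance exactly one form a *unit gap*. Let $B_n$ be the number of unit gaps. They divide the positive sample values into *clusters*, which we number from the top.

For non-integer $y>0$, put $k=\lfloor y\rfloor$ and

$$\Pi(y)=\{0,-1,\dots,-k\}\cup\{y-k-1,\ y-k-2,\dots,\ y-2k-1\}.$$

A finite set *has mark $y$* if it is a translate of $\Pi(y)$. A set has at most one mark, because $\Pi(y)$ has $2k+2$ points and top spacing $k+1-y$. Gaps, clusters and marks are all functions of $G_n$.

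We shall compare the clusters with pieces of the random walk

$$W_k=W_k^s=\sum_{i=1}^k(X_{s+i}-1),$$

where $s$ is a fixed integer. A step of size $-1$ is called *quiet*. An index $k\ge0$ is a *cut* if

$$W_{k+1}=W_k-1,\qquad W_j\ge W_k\ \ (j\le k),\qquad W_j\le W_{k+1}\ \ (j>k).$$

Let $k_1<k_2<\cdots$ be the cuts. The $l$th *segment* $\omega_l^s$ is the path $(W_j)_{k_l<j\le k_{l+1}}$, translated to start at zero. Its mark, if any, is that of its range. Put

$$H=\sum_{k\ge1}\frac{\lambda^k}{k!}F^{\star k},$$

so that $H(\mathrm dy)=\mathrm e^{\lambda}\mathrm P(X_1\in\mathrm dy)$ on $(0,\infty)$.

**Proposition 1.** *There is $c_0>0$ such that, uniformly over $\mathcal Q_{\alpha,\beta}$, the probability of at least $c_0k$ cuts in $[0,k]$ tends to one as $k\to\infty$. The segments are i.i.d., and*

$$\mathrm P(\omega_1^s\text{ has a mark in }\mathrm dy)=\mathrm e^{-2\lambda(\lfloor y\rfloor+1)}H(\mathrm dy).\tag{5}$$

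Let $\sigma$ be the integer such that $S^{(1)}$ arrives in $(\sigma-1,\sigma]$, with $\sigma=1$ if nobody arrives.

**Proposition 2.** *The following statements hold uniformly over $\mathcal Q_{\alpha,\beta}$.*

(a) *Let $Y_{n,s}$ be determined by the input outside $(s-1,s]$. If $Y_{n,s}$ is $O_{\mathrm P}(1)$, or $o_{\mathrm P}(1)$, uniformly in $s\le n$, then so is $Y_{n,\sigma}$.*

(b) *Both $B_n/a_n$ and $a_n/B_n$ are $O_{\mathrm P}(1)$.*

(c) *Simultaneously for all $m\le B_n$, the top $m$ clusters can be matched with translates of the ranges of $\omega_1^\sigma,\dots,\omega_m^\sigma$, with $O_{\mathrm P}(1)$ exceptions.*

## 3. Estimation of the arrival rate $\lambda$

Let $D_n$ be the number of sample values $v>1$. Let $D_n^*$ be the number of these for which $v-1$ is also a sample value. Define

$$\hat\lambda_n=-\log(D_n^*/D_n).$$

**Theorem 1.** *Uniformly over $\mathcal Q$, $\hat\lambda_n-\lambda=O_{\mathrm P}(n^{-1/2})$. For each queue in $\mathcal Q$,*

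$$\sqrt n(\hat\lambda_n-\lambda)\to_{\mathcal D}N\big(0,\ (\mathrm e^\lambda-1)/\bar G(1)\big).$$

Hansen and Pitts (2006) normalize their estimators of $F$ by differentiating $F_{n,e}$ at the boundary point zero. Theorem 1 makes that step unnecessary.

## 4. Estimation of the service-time distribution function $F$

### 4.1. Kernel smoothing

Let $K$ be a smooth function supported in $[-1,1]$, with integral one and with vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Using (2), define

$$\tilde F_{n,h}=1-\frac{\hat\rho_n}{\hat\lambda_n}\int\frac1hK\Big(\frac{x_0-y}h\Big)\,F_{n,e}(\mathrm dy).$$

**Theorem 2.** *If $h\to0$ and $nh\ge1$, then, uniformly over $\mathcal Q_\beta$,*

$$\tilde F_{n,h}-F(x_0)=O_{\mathrm P}\big(h^\beta+(nh)^{-1/2}\big).$$

No moment beyond the first is required.

### 4.2. A correction from the top of the sample

Let $m$ be the largest power of two not exceeding $B_n$, with $m=0$ if $B_n=0$. If $m\le n^{(2\beta-1)/(2\beta+1)}$, put $\hat F_n=\tilde F_{n,h}$ with $h=n^{-1/(2\beta+1)}$.

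Otherwise take $h=(m/n)^{1/2}$. Let $y$ run over those marks of the top $m$ clusters that lie in $(0,b]$, and put

$$\hat H=\frac1m\sum_y\mathrm e^{2\hat\lambda_n(\lfloor y\rfloor+1)}\delta_y,\qquad \hat\nu=\sum_{k\ge1}\frac{(-1)^{k+1}}k\hat H^{\star k},$$

where $\delta_y$ is the unit mass at $y$. On $[0,b]$ the series is a finite sum. With $\mathcal K(x)=\int_{-\infty}^xK$, define

$$\chi(y)=\mathcal K\big(m(x_0-y)\big)-\mathcal K\big((x_0-y)/h\big),\qquad \hat F_n=\tilde F_{n,h}+\hat\lambda_n^{-1}\int\chi\,\mathrm d\hat\nu.\tag{6}$$

The estimator $\hat F_n$ is a function of $G_n$. It does not involve $\alpha$ or $L$.

**Theorem 3.** *Uniformly over $\mathcal Q_{\alpha,\beta}$, $\hat F_n-F(x_0)=O_{\mathrm P}(r_n)$, with $r_n$ as in (3).*

### 4.3. Lower bounds

The lower bound rests on the following inequality, which requires no tail condition.

**Theorem 4.** *Let $(\lambda,F_0)$ and $(\lambda,F_1)$ belong to $\mathcal Q$. Suppose that both densities are at least $1/L$ on $J$, and that $\Psi=F_1-F_0$ vanishes outside $J_0$. For all $n\ge1$ and $M\ge1$, the total variation distance between the two laws of $G_n$ is at most*

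$$\mathrm P_0(M_n>M)+C\big(\sqrt n\,\|\Psi\|+\sqrt M\,\|\Psi'\|\big),$$

*where $C$ depends only on $L$ and $x_0$.*

Thus the sample size enters only with the change in the distribution function. The change in the density is weighted by the height of the sample.

**Theorem 5.** *Let $(\lambda,F_0)$ satisfy the conditions of $\mathcal Q_\beta$ with $L/2$ in place of $L$. Suppose that $f_0\ge2/L$ on $J$ and $\bar F_0(x)=O(x^{-\alpha})$. Then there is $c>0$ with the following property. For all large $n$ there is $(\lambda,F_{1,n})\in\mathcal Q_\beta$, with the same $\rho$ and with $F_{1,n}=F_0$ outside $J_0$, such that every estimator $\phi(G_n)$ satisfies*

$$\max_{F\in\{F_0,F_{1,n}\}}\mathrm P_{\lambda,F}\big(|\phi(G_n)-F(x_0)|\ge cr_n\big)\ge\tfrac14 .$$

**Corollary.** *If $L$ is sufficiently large, depending on $\alpha$, $\beta$ and $x_0$, then $r_n$ is the minimax rate in probability for estimating $F(x_0)$ from $G_n$ over $\mathcal Q_{\alpha,\beta}$.*

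## 5. Examples

We consider the two families simulated by Hansen and Pitts (2006).

### 5.1. Exponential service times

Theorem 5 applies with every $\alpha$. Hence the kernel estimator with $h=n^{-1/(2\beta+1)}$ is rate optimal in a Hölder neighbourhood of the $M/M/1$ queue. In a Lipschitz neighbourhood, no function of $G_n$, including the Grenander estimator, improves uniformly on $n^{-1/3}$.

For $\lambda=1/2$ and unit mean service time we have $\bar G(1)=\mathrm e^{-1/2}/2$. The variance in Theorem 1 is then about $2.14$.

### 5.2. Pareto service times

Let $\bar F(x)=x^{-\alpha}$ for $x\ge1$, and take $x_0>2$. The rates (3) are as follows.

| | $\alpha\ge3$ | $\alpha=2.5$ | $\alpha=1.4$ |
|---|---|---|---|
| $\beta=1$ | $n^{-1/3}$ | $n^{-7/20}$ | $n^{-3/7}$ |
| $\beta=2$ | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-3/7}$ |

The simulations of Hansen and Pitts deteriorate when $\alpha$ is lowered from $2.5$ to $1.4$. For estimation at a fixed point, the best attainable rate moves in the opposite direction.

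## 6. Proofs

### 6.1. Proofs for Section 2

**Proof of Lemma 1.** Put $U(I)=\sum_{k\ge1}\mathrm P(X(k\delta)-k\delta\in I)$. After the process $X(t)-t$ descends through a level, it exceeds that level again with probability $\rho$. Since it descends at unit speed, its expected time in an interval $I$ is at most $|I|/(1-\rho)$. With probability at least $\mathrm e^{-\lambda\delta}$, a visit to $I$ at a grid time is followed by a period of length $\delta$ in $I+[-\delta,0]$. This gives the bound on $U$.

Until the queue first empties, the workload moves like $X(t)-t$. This part of the sum is therefore bounded by the first term.

Suppose that the queue empties before $N$, at a time with fractional part $u$. A cycle has no arrivals in $(0,u]$ with probability at least $\mathrm e^{-\lambda}$. By the strong Markov property, the rest of the sum has expectation at most $\mathrm e^\lambda$ times that of the sum over a whole cycle. The latter is $\delta^{-1}(1-\rho)^{-1}\int\varphi\,\mathrm dG$. □

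**Proof of Lemma 2.** Fix $\xi>0$ and put $\varepsilon=(\alpha-1)\xi/(4\alpha)$. Call a customer large if its service time exceeds $\varepsilon a_n$, and small otherwise. By (1), $V$ is at most the sum of two workloads: that of the large customers served at speed $1/(2L)$, and that of the small customers served at speed $1-1/(2L)$.

Large customers arrive at rate $O(1/n)$, and $S^{(1)}=O_{\mathrm P}(a_n)=o_{\mathrm P}(n)$. With probability tending to one, each large customer in $(0,n]$ is therefore cleared before the next arrives. The first workload is then at most $S^{(1)}$, or at most $S^{(2)}$ if the largest customer is removed.

For the second workload take $\theta=(\alpha-1)\log a_n/(2\varepsilon a_n)$. Using $\mathrm e^x-1\le x\mathrm e^x$ and splitting at $a_n^{3/4}$, we get

$$\frac\lambda\theta\,\mathrm E[\mathrm e^{\theta S_1}-1;\ S_1\le\varepsilon a_n]\le\rho\exp(\theta a_n^{3/4})+Ca_n^{(\alpha-1)/2}a_n^{-3(\alpha-1)/4}\le1-\frac1{2L}$$

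for large $n$. By the maximal inequality for the exponential supermartingale, this workload exceeds $\xi a_n$ at a given time with probability at most $\mathrm e^{-\theta\xi a_n}=n^{-2}$. A union bound over $i\le n$ finishes the proof. □

**Proof of Lemma 3.** Suppose that somebody arrives in $(i,j]$. Condition on all the input except the service time $S$ of the last such customer. Then $V_i$ is fixed and $V_j=(A+S)^+$ with $A$ fixed. Hence, with probability one, $V_j$ is zero or $V_i-V_j$ is not an integer. If nobody arrives, then $V_j=(V_i-(j-i))^+$. □

The same argument applies to the walk $W$.

We also use the uniform strong law of Chung (1951): over a uniformly integrable family of step laws, $\sup_{k\ge q}|W_k/k-\mathrm EW_1|$ tends to zero in probability, uniformly, as $q\to\infty$. It applies to $\mathcal Q_{\alpha,\beta}$, where $\mathrm EW_1\le-1/L$.

**Proof of Proposition 1.** Call $k\ge q$ a *$q$-cut* if it meets the conditions for a cut for all $j$ with $|j-k|\le q$. The indicators of $q$-cuts form a finitely dependent sequence. By time reversal and the independence of past and future, their means are at least

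$$(1-\rho)^2\mathrm e^{-\lambda}\ge L^{-2}\mathrm e^{-L}=:2c_0.$$

The probability that $k$ is a $q$-cut but not a cut is at most $2\mathrm P(\sup_{j\ge q}W_j>0)$, which tends to zero uniformly as $q\to\infty$. Apply Chebyshev's inequality to the number of $q$-cuts, and Markov's inequality to the number of those that are not cuts. This proves the first assertion. In particular, there are infinitely many cuts almost surely.

Call a finite path *irreducible* if it starts at its maximum, ends at its minimum, and has no step that is a cut within the path. The first $l$ segments equal given irreducible paths $\omega_1,\dots,\omega_l$ exactly when the walk consists of the following pieces, in order:

1. an initial path that ends at its minimum and has no cut within itself, followed by a quiet step;
2. the paths $\omega_1,\dots,\omega_l$, each followed by a quiet step;
3. an infinite path that never exceeds its starting point.

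The probability factorizes over these pieces. Summed over the initial path, the first and third factors give $\mathrm P(k_1<\infty)=1$. The segments are therefore i.i.d., and their law is $\mathrm e^{-\lambda}$ times the path measure of the walk on irreducible paths.

Let $k=\lfloor y\rfloor$. The path made of $k$ quiet steps, one step of size $y-1$ and $k$ more quiet steps is irreducible and has range $\Pi(y)$. Conversely, a segment with range $\Pi(y)$ starts at its top point. By Lemma 3 for $W$, it runs through each of the two residue classes modulo one in consecutive quiet steps. It is therefore the path just described. The probability in (5) is thus $\mathrm e^{-\lambda}\mathrm e^{-2\lambda k}\mathrm P(X_1\in\mathrm dy)$, as claimed. □

**Proof of Proposition 2.** Let $E_s$ be events determined by the input outside $(s-1,s]$. Take a union bound over the intervals that contain a service time above $\varepsilon a_n$. For large $n$ this gives

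$$\mathrm P(E_\sigma)\le\exp(-c\varepsilon^{-\alpha})+C\varepsilon^{-\alpha}\max_s\mathrm P(E_s),$$

which proves (a).

From now on $W=W^\sigma$. The laws $G$ are tight over the class, by the Pollaczek–Khintchine formula. Hence $V_n$, $V_{\sigma-1}$ and $\sup_kW_k$ are all $O_{\mathrm P}(1)$.

For $3\varepsilon<\varepsilon'$ and large $n$, counting pairs of customers gives

$$\mathrm P(S^{(1)}-S^{(2)}<3\varepsilon a_n)\le\mathrm P(S^{(1)}\le2\varepsilon'a_n)+C\varepsilon(\varepsilon')^{-2\alpha-1}.$$

At the cost of an arbitrarily small probability, we may therefore assume that $S^{(1)}-S^{(2)}\ge3\varepsilon a_n$ for a fixed $\varepsilon>0$.

Let $k_*=\min\{k:V_\sigma+W_k<1\}$. We have $V_{\sigma+k}\ge V_\sigma+W_k$ for all $k$, with equality for $k\le k_*$. The difference $V_i-V_i'$ vanishes for $i<\sigma$ and is non-increasing for $i\ge\sigma$. It is therefore below one from time $\sigma+k_*$ onwards. Since $V_\sigma\ge S^{(1)}-1$, Lemma 2 allows us to assume that

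$$V_i\le V_\sigma-2\varepsilon a_n\qquad\text{for all integers }i\le n\text{ outside }[\sigma,\sigma+k_*).\tag{7}$$

The arrival time of $S^{(1)}$ is uniform on $(0,n]$, and $V_\sigma=o_{\mathrm P}(n)$. By the uniform strong law and (a), we may also assume that

$$V_\sigma+W_k<0\qquad\text{for all }k\ge n-\sigma.\tag{8}$$

Call a unit gap $(v-1,v)$ *regular* if $\max(V_{\sigma-1},V_n,1)\le v-1$ and $v\le V_\sigma$. Unit gaps are disjoint, and (7) gives $M_n\le V_\sigma+\sup_kW_k$. Hence only $O_{\mathrm P}(1)$ gaps are irregular.

Consider a regular gap. The sequence $V_0,\dots,V_n$ decreases by at most one in each step and takes the value $v$ only once. It therefore crosses the gap downwards at most once. It starts and ends below the gap, and it crosses upwards at time $\sigma$. Consequently it lies above the gap on a single interval $[\sigma,\sigma+k]$, which it leaves by a quiet step. Together with (8), this shows that $k$ is a cut.

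Every earlier cut then also produces a regular gap, since all observations outside $[\sigma,\sigma+k]$ are at most $v-1$. So the regular gaps correspond to $k_1,\dots,k_R$ for some $R$. The clusters between them are translates of the ranges of $\omega_1^\sigma,\dots,\omega_{R-1}^\sigma$. As $B_n=R+O_{\mathrm P}(1)$, this proves (c).

By (7) and $W_k\ge-k$, every cut $k\le\varepsilon a_n$ produces a regular gap when $n$ is large. Proposition 1 and (a) then give $R\ge c_0\lfloor\varepsilon a_n\rfloor$, except on an event whose probability tends to zero. Finally, $B_n\le M_n=O_{\mathrm P}(a_n)$. This proves (b). □

### 6.2. Proof of Theorem 1

By Lemma 3,

$$D_n^*=\sum_{i=1}^{n-1}1(V_i>1,\ X_{i+1}=0)\qquad\text{almost surely.}$$

Thus $D_n^*-\mathrm e^{-\lambda}D_{n-1}$ is a martingale with bounded increments and predictable variation $\mathrm e^{-\lambda}(1-\mathrm e^{-\lambda})D_{n-1}$.

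Since $\bar F(1/(2L))\ge1/2$, the first observation of a cycle exceeds one with probability at least $\mathrm P(X_1>2)\ge c$. With (4), this gives $n/D_n=O_{\mathrm P}(1)$ uniformly, and the first assertion follows.

For a fixed queue, $D_n/n\to\bar G(1)$ almost surely. The martingale central limit theorem and the delta method give the second assertion. □

### 6.3. Proofs of Theorems 2 and 3

One lemma handles both convolution series. Let $\Lambda(z)$ be a power series with coefficients bounded by one. We apply it to measures on $[0,b]$, with convolution truncated at $b$. The Fourier transform is denoted by $\mathcal F$.

**Lemma 4.** *Let $\mu$ be a measure on $(0,b]$ with density at most $C$, and let $\hat\mu_N$ be random finite measures on $(0,b]$. Suppose that there are $Z_N\ge0$ with $1/Z_N=O_{\mathrm P}(1)$ such that*

$$\mathrm E\Big|Z_N\int\varphi\,\mathrm d(\hat\mu_N-\mu)\Big|^2\le C\|\varphi\|^2/N\tag{9}$$

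*for all bounded $\varphi$ on $(0,b]$. Then, for smooth $\chi=\chi_N$ supported in $[0,b]$, as $N\to\infty$,*

$$\int\chi\,\mathrm d\big(\Lambda(\hat\mu_N)-\Lambda(\mu)\big)=O_{\mathrm P}\Big(\frac{\|\chi\|}{\sqrt N}+\frac1N\int|\mathcal F\chi|\Big).$$

*If $\hat\mu_N$ is changed by $O_{\mathrm P}(\epsilon_N)$ in total variation, where $\epsilon_N\to0$, then so is $\Lambda(\hat\mu_N)$. The bounds are uniform whenever the hypotheses are.*

**Proof.** The signed measures on $[0,b]$ form a Banach algebra under the norm $|\nu|_\tau=\int\mathrm e^{-\tau x}|\nu|(\mathrm dx)$, which is equivalent to total variation. Choose $\tau$, depending only on $C$, so that $|\mu|_\tau\le1/4$. By (9) and positivity, $|\hat\mu_N|_\tau\le1/3$ with probability tending to one. The last assertion follows because $\Lambda$ is Lipschitz on the ball of radius $1/2$.

Put $\Delta=\hat\mu_N-\mu$. On the event above, Taylor's formula gives

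$$\Lambda(\hat\mu_N)-\Lambda(\mu)=\Delta\star\Lambda'(\mu)+\Delta\star\Delta\star\Theta,$$

where $\Lambda'(\mu)$ and the random measure $\Theta$ have total variation at most $C$. Truncation at $b$ does not affect integrals of $\chi$.

For the first term, apply (9) to $\varphi(y)=\int\chi(y+z)\,\Lambda'(\mu)(\mathrm dz)$, which satisfies $\|\varphi\|\le C\|\chi\|$. By Fourier inversion, the contribution of the second term is at most

$$C\sup_z\Big|\iint\chi(y+y'+z)\,\Delta(\mathrm dy)\Delta(\mathrm dy')\Big|\le C\int|\mathcal F\chi(t)|\,|\mathcal F\Delta(t)|^2\,\mathrm dt.$$

By (9), $\mathrm E|Z_N\mathcal F\Delta(t)|^2\le C/N$ for every $t$, and the result follows. □

**Proof of Theorem 2.** Take $\Lambda(z)=z/(1+z)$ and $Z_n=G_n(0)$. On $(0,b]$, take $\mu=G/(1-\rho)$ and $\hat\mu_n=G_n^o/G_n(0)$. Then $\Lambda(\mu)=\rho F_e$ and $\Lambda(\hat\mu_n)=\hat\rho_nF_{n,e}$.

To verify (9), extend $\varphi$ by zero and put $\varphi_0=\varphi-1_{\{0\}}\int\varphi\,\mathrm d\mu$. When $Z_n>0$, the variable in (9) is $n^{-1}\sum_{i\le n}\varphi_0(V_i)$. The sums of $\varphi_0$ over the cycles are i.i.d. with mean zero.

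Let $Y_k$ be the sum of $|\varphi(V_i)|$ over cycle $k$. The cycle formula and Lemma 1 with $\delta=1$ give

$$\mathrm EY_1^2\le\int\varphi^2\,\mathrm d\mu+2\int|\varphi(x)|\Big(\int|\varphi(x+y)|\,U(\mathrm dy)+C\int|\varphi|\,\mathrm dG\Big)\mu(\mathrm dx)\le C\|\varphi\|^2.$$

Here we used the bounded density of $\mu$, the bound $U([-b,b])\le C$ and the Cauchy–Schwarz inequality.

By Doob's inequality, the contribution of the complete cycles has second moment at most $Cn\|\varphi\|^2$. The incomplete cycle contributes at most $\max_{k\le n+1}Y_k$, which obeys the same bound. This proves (9).

Apply Lemma 4 to $h^{-1}K((x_0-\cdot)/h)$. Its $L^2$ norm is $Ch^{-1/2}$, and its Fourier transform has $L^1$ norm $C/h$. Write $F^{(h)}=\int K(u)F(x_0-hu)\,\mathrm du$. With Theorem 1, we obtain

$$\tilde F_{n,h}-F^{(h)}=O_{\mathrm P}\big((nh)^{-1/2}\big).\tag{10}$$

Taylor's formula gives $|F^{(h)}-F(x_0)|\le Ch^\beta$. □

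**Proof of Theorem 3.** By Proposition 2(b), with probability arbitrarily close to one, $m$ lies in a deterministic set of boundedly many powers of two, all of order $a_n$. It is therefore enough to treat each value separately and to prove the bound

$$O_{\mathrm P}\big(\min\{n^{-\beta/(2\beta+1)},(nm)^{-1/4}\}\big).$$

If $m\le n^{(2\beta-1)/(2\beta+1)}$, this is Theorem 2.

Otherwise $m>n^{1/3}$, so that $hm\ge1$. Also $h\to0$, and

$$(nh)^{-1/2}=(h/m)^{1/2}=(nm)^{-1/4}\ge\max(1/m,\ n^{-1/2}).\tag{11}$$

The function $\chi$ in (6) is bounded and supported in $[x_0-h,x_0+h]$. Its Fourier transform satisfies $|\mathcal F\chi(t)|=|\mathcal FK(t/m)-\mathcal FK(th)|/|t|$. Consequently,

$$\|\chi\|\le C\sqrt h,\qquad\int|\mathcal F\chi|\le C(1+\log(hm))\le C\sqrt{hm}.$$

Define $H^s_m$ like $\hat H$, but with $\lambda$ in place of $\hat\lambda_n$ and with the marks of $\omega_1^s,\dots,\omega_m^s$. By Proposition 1, it is an average of $m$ i.i.d. bounded random measures, each with at most one atom. Their mean is $H$ on $(0,b]$, which has bounded density. So (9) holds with $N=m$ and $Z_N=1$.

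For $\Lambda(z)=\log(1+z)$ we have $\Lambda(H)=\lambda F$. Lemma 4 and Proposition 2(a) give

$$\int\chi\,\mathrm d\Lambda(H^\sigma_m)=\lambda\int\chi\,\mathrm dF+O_{\mathrm P}\big((h/m)^{1/2}\big).$$

By Proposition 2(c) and Theorem 1, the total variation of $\hat H-H_m^\sigma$ is $O_{\mathrm P}(1/m+n^{-1/2})$. The bound $|H_m^s|_\tau\le1/3$ from the proof of Lemma 4 also passes to $s=\sigma$ by Proposition 2(a). Hence the total variation of $\hat\nu-\Lambda(H^\sigma_m)$ on $[0,b]$ is $O_{\mathrm P}(1/m+n^{-1/2})$ as well.

Now $\int\chi\,\mathrm dF=F^{(1/m)}-F^{(h)}$. Combining these estimates with (10) and (11) gives

$$\hat F_n=F^{(1/m)}+O_{\mathrm P}\big((nm)^{-1/4}\big).$$

Since $|F^{(1/m)}-F(x_0)|\le C/m$, the proof is complete. □

### 6.4. Proof of Theorem 4

Put $\psi=\Psi'$ and $F_\vartheta=F_0+\vartheta\Psi$ for $0\le\vartheta\le1$. Each $(\lambda,F_\vartheta)$ belongs to $\mathcal Q$ and has density at least $1/L$ on $J$.

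Let $\Phi\in[0,1]$ be a function of $G_n$ that vanishes on $\{M_n>M\}$. Differentiating the likelihood of the input on $(0,n]$ gives

$$\frac{\mathrm d}{\mathrm d\vartheta}\mathrm E_\vartheta\Phi=\mathrm E_\vartheta[\Phi\,\mathcal S_n],\qquad \mathcal S_n=\sum_{T_j\le n,\ S_j\in J}\frac{\psi(S_j)}{f_\vartheta(S_j)}.$$

The event $\{M_n>M\}$ is determined by $G_n$. It is therefore enough to show that

$$|\mathrm E_\vartheta[\Phi\,\mathcal S_n]|\le C\big(\sqrt n\|\Psi\|+\sqrt M\|\psi\|\big).\tag{12}$$

We fix $\vartheta$ and drop it from the notation.

We shall use the Mecke equation (Last and Penrose 2018: Theorem 4.1). For a Poisson process $\mathcal N$ with intensity measure $\mathfrak m$, it states that

$$\mathrm E\sum_{u\in\mathcal N}g(u,\mathcal N)=\int\mathrm E\,g(u,\mathcal N\cup\{u\})\,\mathfrak m(\mathrm du).$$

**Step 1: types of customers.** Divide time into *cells* $(t-\delta,t]$, $t\in\delta\mathbb N$, where $1/\delta=\lceil2/\eta\rceil$. In what follows, $u$ and $u'$ range only over customers with service time in $J$. If $u$ arrives at time $T$ in the cell ending at $t$, put

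$$A_u=V_{T-}+X(t)-X(T)-(t-T),\qquad Y_u=A_u+S_u.$$

The variable $A_u$ is at least $-\delta$ and does not depend on $S_u$. Since $S_u>\delta$, the server is busy on $(T,t]$, and so $V_t=Y_u$.

Let $I_j=[j\eta-\delta,(j+1)\eta-\delta)$. The *type* of $u$ is $z=(p,j)$, where $p=t\bmod1$ is its *phase* and $A_u\in I_j$. Let $n_z(c)$ be the number of customers of type $z$ in a cycle $c$.

A customer $u$ divides its cycle into three parts:

- a *head* $e^-$, consisting of $T$ and all the other input up to time $t$;
- the value $y=Y_u$;
- a *tail* $e^+$, consisting of the input from $t$ to the end of the cycle, shifted by $t$.

Whether a cell belongs to the cycle is decided before the cell begins. By the Mecke equation and the Markov property, the intensity measure of these triples, for the customers of phase $p$ in one cycle, has the form

$$\Gamma_p(\mathrm de^-)\,(f1_J)(y-A)\,\mathrm dy\,Q_{p,y}(\mathrm de^+),\qquad A=A(e^-).\tag{13}$$

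Here $Q_{p,y}$ is a probability measure that does not depend on the head. By the cycle formula, the image of $\Gamma_p$ under $A$ is

$$\gamma=\frac\lambda{1-\rho}\int_0^\delta P_r\,\mathrm dr,$$

where $P_r$ is the law of $V+X(r)-r$, with $V\sim G$ independent of $X$. Put $\gamma_j=\gamma(I_j)$, so that $\sum_j\gamma_j\le C$.

**Step 2: three estimates.**

**Lemma 5.** *For $j\ge0$ we have $\gamma_j>0$, and the following bounds hold.*

(a) *The measure $\gamma$ has a density, and the product of this density with $1_{I_j}$ has total variation at most $C\gamma_j$.*

(b) *For $z=(p,j)$, $\mathrm En_z(c_1)^2\le C\gamma_j$.*

(c) *Let $\varphi_z(A,s)$ be bounded functions, zero for all but finitely many $z$, with $\int_J\varphi_z(A,s)\,\mathrm ds=0$ for all $A\in I_j$. Then $\sum_{u\in c_1}\varphi_{z(u)}(A_u,S_u)/f(S_u)$ has mean zero and variance at most*

$$C\sum_{z=(p,j)}\gamma_j\sup_{A\in I_j}\int_J\varphi_z(A,s)^2\,\mathrm ds.$$

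**Proof.** Let $I,I'\subset[0,\infty)$ be intervals with $|I'|\ge\eta/2$ whose union has diameter at most $10\eta$. Consider the event that exactly six customers arrive in $(0,\eta]$, all with service times in $J$, and that nobody arrives in $(\eta,50\eta]$. It has probability at least $c$. On this event, a workload starting in $I$ descends through the whole of $I'$ before time $50\eta$. Stationarity gives $50\eta\,G(I')\ge c|I'|G(I)$, and hence $G(I)\le CG(I')$. Iterating from $G(0)>0$ shows that every such $I'$ has positive mass.

For $r\le\delta$, the variable $V+X(r)-r$ equals the stationary workload at time $r$ minus an idle time in $[0,\delta]$. Therefore

$$P_r(I)\le G(I+[0,\delta]),\qquad P_r(I_j)\ge G\big([j\eta,(j+1)\eta-\delta)\big).$$

It follows that $\gamma_j>0$ and

$$G\big([(j-7)\eta,(j+1)\eta]\big)\le C\gamma_j.\tag{14}$$

(a) Dynkin's formula for $V+X(r)-r$ gives the distributional derivative

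$$\gamma'=\frac\lambda{1-\rho}(P_\delta-G)-\lambda F\star\gamma+\lambda\gamma\le C(P_\delta+\gamma).$$

So $\gamma$ has a density of bounded variation. By (14), its positive variation on the closure of $I_{j-1}\cup I_j$ is at most $C\gamma_j$, and so is its average on $I_{j-1}$. Its supremum on $I_j$ is thus at most $C\gamma_j$. The total variation of a compactly supported function is twice its positive variation, and (a) follows.

For (b) and (c), let $d_u$ be the number of customers with service time in $J$ in the cell of $u$, including $u$. Adding a second such customer to the cell increases $A_u$ by an amount in $[0,6\eta]$. Two applications of the Mecke equation, together with (14), therefore give

$$\mathrm E\sum_{u\in c_1\text{ of type }z}d_u\,g(A_u,S_u)\le C\gamma_j\sup_{A\in I_j}\int_Jg(A,s)\,\mathrm ds,\qquad g\ge0.\tag{15}$$

(b) Pairs of customers in the same cell are covered by (15). Condition next on the past at the end of a cell. By the Mecke equation, the expected number of later customers of type $z$ in the cycle is at most $\lambda\delta$ times the expected number of later grid times in the cycle at which $V_t\in I_j+[0,\delta]$. Lemma 1 bounds this by $C$. Since $\mathrm En_z(c_1)\le\gamma_j$, part (b) follows.

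(c) Because $A_u$ does not depend on $S_u$, the Mecke equation shows that the sums over successive cells are martingale differences. Apply the Cauchy–Schwarz inequality within each cell, and then use (15). □

**Step 3: the exchange.** Let $\mathcal Z$ be the set of types $(p,j)$ for which $I_j$ meets $(-\infty,M+1]$. It has at most $CM$ elements. Let $\pi$ be the uniform density on $J_0$, and put

$$D(A,A',y,y')=\psi(y-A)\,\pi(y'-A')-\psi(y'-A)\,\pi(y-A').$$

This function is antisymmetric in $(y,y')$. If $A$ and $A'$ lie in the same $I_j$, it vanishes unless both $y-A$ and $y'-A'$ lie in $J$. For two cycles define

$$w(c,c')=\sum_{z=(p,j)\in\mathcal Z}\ \sum_{\substack{u\in c,\ u'\in c'\\ \text{of type }z}}\frac{D(A_u,A_{u'},Y_u,Y_{u'})}{\gamma_j\,f(S_u)f(S_{u'})}.$$

Let $g$ be a bounded function of the pooled multiset of workloads observed at integer times in $c_1$ and $c_2$. We claim that

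$$\mathrm E[g\,w(c_1,c_2)]=0.\tag{16}$$

Indeed, by (13), the term of type $z$ is

$$\frac1{\gamma_j}\int_{A,A'\in I_j}g\,D(A,A',y,y')\ \Gamma_p(\mathrm de_1^-)\,\Gamma_p(\mathrm de_2^-)\ \mathrm dy\,Q_{p,y}(\mathrm de_1^+)\ \mathrm dy'\,Q_{p,y'}(\mathrm de_2^+).$$

A head determines the observations before the end of its cell, and the triple $(p,y,e^+)$ determines the remaining ones. Exchanging $(y,e_1^+)$ with $(y',e_2^+)$ therefore preserves $g$. It also preserves the measure, and it changes the sign of $D$. This proves (16).

We next compute the projections of $w$. Put

$$\psi_j(y)=\frac1{\gamma_j}\int_{I_j}\psi(y-A)\,\gamma(\mathrm dA),$$

and, summing over the customers with type in $\mathcal Z$,

$$s(c)=\sum_{u\in c}\frac{\psi(S_u)}{f(S_u)},\qquad\ell(c)=\sum_{u\in c}\frac{\psi_{j(u)}(Y_u)}{f(S_u)}.$$

Since $\int\psi=0$ and $\int\pi=1$, formula (13) gives

$$\mathrm E[w(c_1,c_2)\mid c_1]=s(c_1),\qquad\mathrm E[w(c_1,c_2)\mid c_2]=-\ell(c_2).\tag{17}$$

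Integration by parts, Young's inequality and Lemma 5(a) yield $\|\psi_j\|\le C\|\Psi\|$. For $A\in I_j$, the function $\psi_j(A+\cdot)$ is supported in $J$ and has integral zero. By Lemma 5(c), both $s$ and $\ell$ are centred, and

$$\mathrm Es(c_1)^2\le C\|\psi\|^2,\qquad\mathrm E\ell(c_1)^2\le C\|\Psi\|^2.\tag{18}$$

Write $w=w_1-w_2$ according to the two terms of $D$. Given $c_2$, the variable $w_1$ has the form in Lemma 5(c), with

$$\int_J\varphi_z^2\,\mathrm ds\le Cn_z(c_2)^2\|\psi\|^2/\gamma_j^2.$$

Given $c_1$, the variable $w_2$ has that form as a sum over $u'\in c_2$, with

$$\varphi_z(A',s)=\frac1{\gamma_j}\sum_{u\in c_1\text{ of type }z}\frac{\psi(A'+s-A_u)\,\pi(Y_u-A')}{f(S_u)}.$$

This function satisfies the same bound with $n_z(c_1)$ in place of $n_z(c_2)$. By Lemma 5(b) and (c), each type contributes at most $C\|\psi\|^2$ to the second moment, however rare that type is. Hence

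$$\mathrm Ew(c_1,c_2)^2\le CM\|\psi\|^2.\tag{19}$$

**Step 4: the complete cycles.** Write $\kappa=\kappa_n$. On $\{M_n\le M\}$ the workload is at most $M+1$ throughout $[0,n]$, so every type that occurs by time $n$ is in $\mathcal Z$. On this event,

$$\mathcal S_n=\sum_{i\le\kappa}s(c_i)+(\mathcal S_n-\mathcal S_{N_\kappa}).\tag{20}$$

Put $w^0(c,c')=w(c,c')-s(c)+\ell(c')$. Let $\Sigma_k$ and $\Sigma_k^0$ be the sums of $w(c_i,c_l)$ and $w^0(c_i,c_l)$ over distinct $i,l\le k$. For $k\ge2$,

$$\sum_{i\le k}s(c_i)=\frac{\Sigma_k}{k-1}+\sum_{i\le k}\ell(c_i)-\frac{\Sigma_k^0}{k-1}.\tag{21}$$

We take $k=\kappa$ and treat the three terms in turn.

Let $i,l\le k$ be distinct. Given the other cycles, $\Phi1(\kappa=k)$ depends on $c_i$ and $c_l$ only through their pooled observations, since these also determine the total length of the two cycles. By (16), $\mathrm E[\Phi1(\kappa=k)\Sigma_k]=0$. The first term of (21) thus contributes nothing to (12).

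Since $\kappa\le n$, Doob's inequality and (18) bound the contribution of the second term by $C\sqrt n\|\Psi\|$.

By (17), $w^0$ has conditional mean zero given either argument. Hence $\Sigma_k^0$ is a martingale with $\mathrm E(\Sigma_k^0)^2\le2k^2\mathrm Ew^2$. Split according to $2^q\le\kappa<2^{q+1}$, and use the Cauchy–Schwarz inequality, Doob's inequality, (4) and (19). This gives

$$\mathrm E\Big[\frac{|\Sigma_\kappa^0|}{\kappa-1};\ \kappa\ge2\Big]\le C(\mathrm Ew^2)^{1/2}\sum_{q\ge1,\ 2^q\le n}\Big(\frac{2^q}n\Big)^{1/2}\le C\sqrt M\|\psi\|.$$

The event $\{\kappa=1\}$ contributes at most $\mathrm E|s(c_1)|\le C\|\psi\|$.

**Step 5: the incomplete cycle.** Let $\zeta$ be the first integer $i\ge1$ with $V_i=0$ or $V_i>M$. Then $\mathrm E\zeta\le L$. By Lemma 1, $\zeta$ has mean at most $CM$ from every initial state. The Markov property gives

$$\mathrm E\zeta^2\le2\,\mathrm E\sum_{0\le i<\zeta}(\zeta-i)\le CM.$$

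The sequence $(\mathcal S_i)$ is a centred random walk with step variance at most $C\|\psi\|^2$. Decomposing according to the value of $n-N_\kappa$, we obtain

$$\mathrm E\big[|\mathcal S_n-\mathcal S_{N_\kappa}|;\ M_n\le M\big]\le\sum_{i\ge0}\mathrm E[|\mathcal S_i|;\ \zeta>i]\le\mathrm E\Big[\zeta\max_{i\le\zeta}|\mathcal S_i|\Big]\le C\sqrt M\|\psi\|.$$

The last step uses the Cauchy–Schwarz inequality, Doob's inequality and Wald's identity. Together with (20) and Step 4, this proves (12). □

### 6.5. Proofs of Theorem 5 and the Corollary

Put

$$h=\max\{n^{-1/(2\beta+1)},\ (a_n/n)^{1/2}\},$$

so that $r_n=(nh)^{-1/2}\le h^\beta$. Choose a smooth $\Psi_0$ supported in $[-1,1]$ with $\Psi_0(0)=1$ and $\int\Psi_0=0$. Let

$$\Psi(x)=\varepsilon r_n\Psi_0\big((x-x_0)/h\big),\qquad F_{1,n}=F_0+\Psi.$$

The mean service time is unchanged. Both $\sup|\Psi'|$ and the Hölder constant of $\Psi$ are at most $C\varepsilon$. For small $\varepsilon$ and large $n$, the pair $(\lambda,F_{1,n})$ therefore belongs to $\mathcal Q_\beta$, and Theorem 4 applies.

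By Lemma 2, there is $C_0\ge1$ such that $\mathrm P_0(M_n>C_0a_n)\le1/4$ for large $n$. With $M=C_0a_n$,

$$\sqrt n\|\Psi\|\le C\varepsilon,\qquad\sqrt M\|\Psi'\|\le C\varepsilon\Big(\frac{C_0a_n}{nh^2}\Big)^{1/2}\le C\varepsilon\sqrt{C_0}.$$

For small $\varepsilon$, the total variation distance between the two laws of $G_n$ is thus at most $1/2$.

The events $\{|\phi(G_n)-F(x_0)|<\varepsilon r_n/2\}$ for $F=F_0$ and for $F=F_{1,n}$ are disjoint. Their probabilities under the respective laws therefore sum to at most $3/2$. This proves Theorem 5 with $c=\varepsilon/2$.

For the Corollary, take $f_0(x)=\alpha(1+x)^{-\alpha-1}$ and $\rho=1/2$. If $L>6\eta$ is large enough, Theorem 5 applies and both of its queues belong to $\mathcal Q_{\alpha,\beta}$. Theorem 3 supplies the matching upper bound. □

## 7. Discussion

The optimal estimator uses two different parts of the sample. The observations below $2x_0$ give a smoothed version of $F$, and those from the longest descent remove the smoothing bias. Theorem 4 shows that, over $\mathcal Q_{\alpha,\beta}$, no other feature of $G_n$ can improve the rate, even when $\lambda$ and $\rho$ are known.

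The upper bounds use exact workload values, since they require differences equal to one to be recognized. The lower bounds remain valid for rounded or binned data, as these are functions of $G_n$. The precision needed to retain the rate (3) is not determined here.

Theorem 3 also uses the two-sided bound on the tail of the density, which keeps the two largest service times apart. We have not obtained a limit law for $\hat F_n$, and we have not treated queues with $\rho\ge1$.
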